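# A short proof of the finite convergence of extragradient-type methods under weak sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract** Trinh, Vinh and Vuong bounded the number of extragradient iterations needed to solve a monotone, Lipschitz continuous variational inequality in a Hilbert space. They assume that the solution set is nonempty and weakly sharp and that the step size is below the reciprocal of the Lipschitz constant. We give a shorter proof of their theorem, with a smaller constant: every iteration that ends outside the solution set lowers the squared distance to that set by a fixed amount. The same two lemmas yield their theorems on the Forward–Backward–Forward and Popov methods, under their step size restrictions. For the extragradient method we also obtain a bound that is linear, rather than quadratic, in the initial distance.

**Keywords** Variational inequality · Extragradient method · Weak sharpness · Finite convergence

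**Mathematics Subject Classification** 47J20 · 49J40 · 65K15

## 1 Introduction

Variational inequalities (VIs) give a common form to optimization, complementarity and saddle point problems (Facchinei and Pang 2003). When projecting onto the feasible set is easy, they are often solved by projection methods.

For monotone problems the basic method is the extragradient algorithm of Korpelevich (1976). The Forward–Backward–Forward algorithm of Tseng (2000) replaces its second projection by an explicit correction, and the subgradient extragradient algorithm of Censor et al. (2011) replaces it by a projection onto a half-space. Popov (1980) saves one evaluation of the operator by reusing the previous one. Malitsky and Semenov (2014) combined the last two ideas.

Such methods can reach an exact solution when the solution set is weakly sharp. This notion was developed for minimization by Burke and Ferris (1993) and for VIs by Marcotte and Zhu (1998). Finite termination was proved for the proximal point method by Ferris (1991) and Xiu and Zhang (2005), and for the extragradient method by Matsushita and Xu (2014); see also Zykina and Melen'chuk (2014). Al-Homidan et al. (2017) gave iteration bounds for the proximal point and gradient projection methods.

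The main theorem of Trinh et al. (2022, Theorem 3.1) is such a bound for the extragradient method. Suppose that the operator is monotone and $L$-Lipschitz, the solution set $C^*$ is nonempty and weakly sharp with modulus $\alpha$, and the step size satisfies $0<\lambda<1/L$. Then a solution is reached in at most $k+1$ iterations, where

$$k\le \frac{6\,\mathrm{dist}(x_0,C^*)^2}{\alpha^2\lambda^2(1-\lambda L)}. \tag{1}$$

Their proof, the simplest we know of, follows the scheme of Al-Homidan et al. It converts Korpelevich's inequality into a bound on a two-term residual and shows that this residual tends to zero. It then selects the first index at which the residual is small and argues by contradiction. The Forward–Backward–Forward and Popov methods are each treated by a separate computation.

In this paper we follow the distance to $C^*$ instead of a residual. A projection step that misses $C^*$ lowers this distance by $\alpha\lambda$, up to a single error term (Lemma 2.1). Korpelevich's inequality bounds that same term by the decrease of the squared distance (Lemma 3.1). Substituting one lemma into the other proves (1), with no conversion of residuals, no limit and no threshold index. The other methods follow from the same two lemmas.

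Both lemmas have antecedents. Lemma 3.1 is the classical estimate of Korpelevich, Popov and Tseng. For the version with an arbitrary test point see Nemirovski (2004), and for a joint treatment of these methods see Tran-Dinh (2023). Lemma 2.1 refines the residual estimate of Al-Homidan et al. and Trinh et al. by putting the decrease of the distance in place of the step length. A similar decrease was proved by Pătraşcu and Irofti (2021, Sect. 4) for inexact proximal minimization of a convex function. Our contribution is to use the two estimates together. All the facts we need are proved below, except the basic inequality for the metric projection.

Section 2 contains the notation and Lemma 2.1. Section 3 proves the main theorem and the linear bound. Sections 4 and 5 treat the Forward–Backward–Forward and Popov methods and their half-space variants. Section 6 compares the bounds on an example.

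## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $F:D\to H$ be monotone and Lipschitz continuous with constant $L>0$, where $D=C$ in Sects. 3 and 5 and $D=H$ in Sect. 4. The problem VI$(C,F)$ asks for $p\in C$ such that

$$\langle F(p),y-p\rangle\ge 0\quad\text{for all } y\in C. \tag{2}$$

Its solution set $C^*$ is assumed to be nonempty. The metric projection onto a nonempty closed convex set $K$ satisfies

$$\langle v-P_K(v),\,P_K(v)-p\rangle\ge 0\quad\text{for all } v\in H,\ p\in K. \tag{3}$$

By monotonicity, every $p\in C^*$ satisfies

$$\langle F(y),y-p\rangle\ge 0\quad\text{for all } y\in C. \tag{4}$$

Conversely, if $p\in C$ satisfies (4), then replacing $y$ by $p+t(y-p)$ and letting $t\downarrow0$ gives (2). This is Minty's lemma, and it shows that $C^*$ is closed and convex.

We write $d(x)=\mathrm{dist}(x,C^*)$, and $q=\lambda L$ for a step size $\lambda>0$. For the sequences generated by any of the algorithms below, we put

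$$r_n=\|x_n-y_n\|,\qquad s_n=\|y_n-x_{n+1}\|,\qquad \Delta_n=d(x_n)^2-d(x_{n+1})^2 .$$

Let $\mathbb B$ be the closed unit ball, let $T$ and $N$ denote tangent and normal cones, and let $X^o=\{v:\langle v,x\rangle\le0 \text{ for all } x\in X\}$. As in Trinh et al. (2022), weak sharpness of $C^*$ with modulus $\alpha>0$ gives

$$\alpha\mathbb B\subset F(p)+[T_C(p)\cap N_{C^*}(p)]^o\quad\text{for all } p\in C^*. \tag{5}$$

This is the only form of the condition that we use.

Let $z\in C\setminus C^*$, $p=P_{C^*}(z)$ and $u=(z-p)/d(z)$. Then

$$\langle F(z),u\rangle\ge\alpha\qquad\text{and}\qquad \langle x-z,u\rangle\le d(x)-d(z)\quad\text{for all } x\in H. \tag{6}$$

Indeed, the unit vector $u$ lies in $T_C(p)\cap N_{C^*}(p)$. Hence (5) gives $\langle\alpha u-F(p),u\rangle\le0$, and monotonicity gives $\langle F(z),u\rangle\ge\langle F(p),u\rangle\ge\alpha$. Since $u\in N_{C^*}(p)$, we also have

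$$\langle x-z,u\rangle+d(z)=\langle x-p,u\rangle\le\langle x-P_{C^*}(x),u\rangle\le d(x).$$

**Lemma 2.1** *Assume (5). Let $x\in H$, $y\in D$ and $z=P_C(x-\lambda F(y))$. If $z\notin C^*$, then*

$$\alpha\lambda\le d(x)-d(z)+q\|y-z\|. \tag{7}$$

*Proof* Take $p$ and $u$ as in (6). By (3), $\langle x-\lambda F(y)-z,u\rangle\ge0$. Therefore

$$d(x)-d(z)\ge\langle x-z,u\rangle\ge\lambda\langle F(y),u\rangle\ge\lambda\langle F(z),u\rangle-q\|y-z\|\ge\alpha\lambda-q\|y-z\|. \qquad\square$$

As in the proofs of Trinh et al., finite convergence means that an iterate lies in $C^*$. An iteration bound is called tight if, on some problem, the number of iterations needed is the largest that the bound allows.

## 3 Extragradient method

Starting from $x_0\in C$, the extragradient algorithm computes

$$y_n=P_C(x_n-\lambda F(x_n)),\qquad x_{n+1}=P_C(x_n-\lambda F(y_n)).$$

More generally, if $y=P_C(x-\lambda F(w))$ and $z=P_C(x-\lambda F(y))$, then two applications of (3) give

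$$\langle x-\lambda F(w)-y,\,y-z\rangle+\langle x-\lambda F(y)-z,\,z-p\rangle\ge0\quad\text{for all } p\in C. \tag{8}$$

We derive Korpelevich's inequality from (8) alone, so that it also applies in Sects. 4 and 5.

**Lemma 3.1** *Let $x,z\in H$, $y\in C$ and $w\in D$ satisfy (8). Put $r=\|x-y\|$ and $s=\|y-z\|$. Then*

$$d(x)^2-d(z)^2\ge r^2+s^2-2qs\|y-w\|. \tag{9}$$

*Proof* For $p\in C$, expanding the squares and using (8) gives

$$\begin{aligned}
\|x-p\|^2-\|z-p\|^2-r^2-s^2&=2\langle x-y,y-z\rangle+2\langle x-z,z-p\rangle\\
&\ge2\lambda\langle F(w)-F(y),y-z\rangle+2\lambda\langle F(y),y-p\rangle\\
&\ge-2qs\|y-w\|+2\lambda\langle F(y),y-p\rangle .
\end{aligned} \tag{10}$$

Take $p=P_{C^*}(x)$, and use (4) and $\|z-p\|\ge d(z)$. $\square$

The main theorem now follows.

**Theorem 3.1** *Let $F:C\to H$ be monotone and $L$-Lipschitz, and let $C^*$ be nonempty and weakly sharp with modulus $\alpha>0$. Let $\{x_n\}$ be generated by the extragradient algorithm with $0<\lambda<1/L$. Then there is an integer $k\ge0$ with*

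$$k\le\frac{2\,\mathrm{dist}(x_0,C^*)^2}{\alpha^2\lambda^2(1-\lambda^2L^2)} \tag{11}$$

*such that $x_{k+1}\in C^*$ and $x_n=x_{k+1}$ for all $n>k$. In particular, (1) holds. Both estimates are tight.*

*Proof* Lemma 3.1 with $w=x=x_n$ gives

$$\Delta_n\ge r_n^2+s_n^2-2qr_ns_n\ge(1-q^2)\max\{r_n,s_n\}^2. \tag{12}$$

Thus $0\le d(x_n)-d(x_{n+1})\le\sqrt{\Delta_n}$ and $s_n\le\sqrt{\Delta_n/(1-q^2)}$. If $x_{n+1}\notin C^*$, we insert these two bounds in Lemma 2.1 and use $\sqrt{1-q^2}+q\le\sqrt2$ to get

$$\alpha\lambda\le\sqrt{\Delta_n}+q\sqrt{\frac{\Delta_n}{1-q^2}}\le\sqrt{\frac{2\Delta_n}{1-q^2}}. \tag{13}$$

So every iteration that ends outside $C^*$ lowers $d^2$ by at least $\alpha^2\lambda^2(1-q^2)/2$. Since $d^2\ge0$, the number $k$ of such iterations satisfies (11). Once $x_n\in C^*$, (12) forces $r_n=s_n=0$, so the sequence is constant from then on. Hence $x_{k+1}\in C^*$. The right side of (1) is $3(1+q)$ times that of (11), so (1) holds.

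For tightness we use the problem of Trinh et al., with the parameters

$$H=\mathbb R,\quad C=[0,\infty),\quad F\equiv1,\quad C^*=\{0\},\quad\alpha=1,\quad\lambda=4,\quad L=1/16. \tag{14}$$

For $x_0=1$, the right sides of (11) and (1) are $2/15$ and $1/2$. Both allow exactly one iteration, and one is needed because $x_0\notin C^*$. $\square$

This completes the proof of the main theorem. The next result is a supplement and is not used later. It shows that the quadratic dependence on $d(x_0)$ can be removed by choosing another point $p$ in (10).

**Proposition 3.1** *Under the assumptions of Theorem 3.1, $x_{n+1}\notin C^*$ implies $d(x_n)-d(x_{n+1})\ge\alpha\lambda(1-q^2)/3$. Consequently, the integer $k$ in that theorem can be chosen so that also*

$$k\le\frac{3\,\mathrm{dist}(x_0,C^*)}{\alpha\lambda(1-\lambda^2L^2)}. \tag{15}$$

*Proof* Write $x,y,z$ for $x_n,y_n,x_{n+1}$, and let $p=P_{C^*}(y)$. Applying (6) at the point $y$ gives

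$$\langle F(y),y-p\rangle\ge\alpha d(y),\qquad \|x-p\|^2-r_n^2=2\langle x-y,y-p\rangle+d(y)^2\le2d(x)d(y)-d(y)^2 .$$

Both relations are trivial if $y\in C^*$. Since $2qr_ns_n-s_n^2\le q^2r_n^2$, inequality (10) with $w=x$ yields

$$d(z)^2\le2(d(x)-\alpha\lambda)d(y)-d(y)^2+q^2r_n^2\le(d(x)-\alpha\lambda)^2+q^2r_n^2 .$$

Rearranging, and then using (12) and (13), we obtain

$$2\alpha\lambda\,d(x)\le\Delta_n+q^2r_n^2+\alpha^2\lambda^2\le\frac{3\Delta_n}{1-q^2}\le\frac{6\,d(x)\,(d(x)-d(z))}{1-q^2}.$$

Dividing by $d(x)\ge d(z)>0$ gives the first claim, and summing over $n<k$ gives (15). $\square$

For problem (14) the method needs $\lceil d(x_0)/(\alpha\lambda)\rceil$ iterations. The linear dependence on $d(x_0)$ in (15) therefore cannot be improved.

## 4 Forward–Backward–Forward method

Starting from $x_0\in C$, Tseng's algorithm computes

$$y_n=P_C(x_n-\lambda F(x_n)),\qquad x_{n+1}=y_n-\lambda(F(y_n)-F(x_n)).$$

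**Lemma 4.1** *If $F:H\to H$ is monotone and $L$-Lipschitz and $0<\lambda<1/L$, these sequences satisfy $\Delta_n\ge(1-q^2)r_n^2$.*

*Proof* We have $x_n-\lambda F(y_n)-x_{n+1}=x_n-\lambda F(x_n)-y_n$. For $(x,w,y,z)=(x_n,x_n,y_n,x_{n+1})$, the left side of (8) therefore equals $\langle x_n-\lambda F(x_n)-y_n,y_n-p\rangle$, which is nonnegative by (3). So Lemma 3.1 applies and gives (12). $\square$

We recover Theorem 4.1 of Trinh et al. (2022).

**Theorem 4.1** *Let $F:H\to H$ be monotone and $L$-Lipschitz, and let $C^*$ be nonempty and weakly sharp with modulus $\alpha>0$. Let $\{y_n\}$ be generated by the Forward–Backward–Forward algorithm with $0<\lambda<1/L$. Then the number of indices $n$ with $y_n\notin C^*$ is at most*

$$\frac{(1+\lambda L)\,\mathrm{dist}(x_0,C^*)^2}{(1-\lambda L)\,\alpha^2\lambda^2}. \tag{16}$$

*In particular, $y_k\in C^*$ for some $k$ not exceeding (16). This estimate is tight.*

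*Proof* If $y_n\notin C^*$, Lemma 2.1 gives

$$\alpha\lambda\le d(x_n)-d(y_n)+qr_n\le(1+q)r_n .$$

By Lemma 4.1, we then have $\Delta_n\ge\alpha^2\lambda^2(1-q)/(1+q)$. All the $\Delta_n$ are nonnegative and their sum is at most $d(x_0)^2$, which proves the bound. For problem (14) with $x_0=1$, the bound is $5/48$ and $y_0=0\in C^*$. $\square$

**Remark 4.1** The subgradient extragradient algorithm keeps the same $y_n$ and sets $x_{n+1}=P_{T_n}(x_n-\lambda F(y_n))$, where

$$T_n=\{v\in H:\langle x_n-\lambda F(x_n)-y_n,\,v-y_n\rangle\le0\}\supset C .$$

The first term of (8) is nonnegative because $x_{n+1}\in T_n$, and the second is nonnegative by (3) with $K=T_n$. Hence Lemma 4.1 and Theorem 4.1 hold for this algorithm under the same assumptions.

## 5 Popov's method

Starting from $x_0,y_0\in C$, Popov's algorithm computes

$$x_{n+1}=P_C(x_n-\lambda F(y_n)),\qquad y_{n+1}=P_C(x_{n+1}-\lambda F(y_n)).$$

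Put $\kappa=1-2q-q^2$ and $E=d(x_1)^2+qs_0^2$. For $0<\lambda<1/((1+\sqrt2)L)$, that is, for $0<q<\sqrt2-1$, we have

$$0<1-(1+\sqrt2)q\le\kappa\le(1-q)^2. \tag{17}$$

**Lemma 5.1** *If $F:C\to H$ is monotone and $L$-Lipschitz and $0<q<\sqrt2-1$, Popov's sequences satisfy*

$$\sum_{n\ge1}\big[(r_n-qs_n)^2+\kappa s_n^2\big]\le E .$$

*Proof* For $n\ge1$, (8) holds with $(x,w,y,z)=(x_n,y_{n-1},y_n,x_{n+1})$, and $\|y_n-y_{n-1}\|\le r_n+s_{n-1}$. Lemma 3.1 and the inequality $2s_ns_{n-1}\le s_n^2+s_{n-1}^2$ give

$$\Delta_n\ge r_n^2+s_n^2-2qs_n(r_n+s_{n-1})\ge(r_n-qs_n)^2+\kappa s_n^2+q(s_n^2-s_{n-1}^2).$$

Summing over $n$ proves the claim. $\square$

**Theorem 5.1** *Let $F:C\to H$ be monotone and $L$-Lipschitz, and let $C^*$ be nonempty and weakly sharp with modulus $\alpha>0$. Let $\{x_n\}$ and $\{y_n\}$ be generated by Popov's algorithm with $0<\lambda<1/((1+\sqrt2)L)$. Then $x_{k+1}\in C^*$ for some $k\ge1$ with*

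$$k\le1+\frac{\mathrm{dist}(x_1,C^*)^2+\lambda L\|x_1-y_0\|^2}{\alpha^2\lambda^2(1-2\lambda L-\lambda^2L^2)}. \tag{18}$$

*In particular, the estimate of Trinh et al. (2022, Theorem 5.1), $k\le1+6E/\big(\alpha^2\lambda^2(1-(1+\sqrt2)\lambda L)\big)$, holds. Both estimates are tight.*

*Proof* Suppose that $m\ge1$ and that none of $x_2,\dots,x_{m+1}$ lies in $C^*$. We sum (7) over these $m$ steps, and then use the Cauchy–Schwarz inequality, Lemma 5.1 and (17):

$$m\alpha\lambda\le d(x_1)+q\sum_{n=1}^m s_n\le\sqrt E+q\sqrt{\frac{mE}{\kappa}}\le(\sqrt\kappa+q)\sqrt{\frac{mE}{\kappa}}\le\sqrt{\frac{mE}{\kappa}} .$$

Hence $m\le E/(\alpha^2\lambda^2\kappa)$. The least $k\ge1$ with $x_{k+1}\in C^*$ therefore exists and satisfies (18). The second estimate follows from (17).

For problem (14) with $x_0=5$ and $y_0=1$, we get $x_1=1$, $x_2=0$ and $E=1$. The two bounds are $8/7$ and $1+6/(12-4\sqrt2)<2$. Both allow exactly two iterations, and two are needed. $\square$

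**Remark 5.1** For $n\ge1$, the variant of Malitsky and Semenov (2014) computes $x_{n+1}$ by projecting onto

$$\{v\in H:\langle x_n-\lambda F(y_{n-1})-y_n,\,v-y_n\rangle\le0\}$$

instead of $C$. Inequality (8) holds as in Remark 4.1. Under the assumptions of Theorem 5.1, Lemma 5.1 thus remains valid and gives $r_n\to0$ and $s_n\to0$. If $y_n\notin C^*$, Lemma 2.1 gives $\alpha\lambda\le r_n+q(r_n+s_{n-1})$. So $y_n\in C^*$ for all large $n$.

## 6 Numerical illustration

**Example 6.1** We take the three-dimensional problem of Trinh et al. (2022), in which $C=[1,10]^3$ and $F(\xi_1,\xi_2,\xi_3)=(\xi_1,\xi_2,0)$. Here $C^*=\{1\}\times\{1\}\times[1,10]$ and $L=\alpha=1$. With $\lambda=1/2$ and $x_0=(10,10,5)$, the extragradient iterates are $x_n=(t_n,t_n,5)$, where

$$t_{n+1}=\max\{1,\ t_n-\max\{1/2,\ t_n/4\}\}.$$

The first solution is $x_8$, so $k=7$. Since $d(x_0)=9\sqrt2$, the three estimates give the following bounds.

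| Estimate | (1) | (11) | (15) |
|---|---|---|---|
| Bound on $k$ | 7776 | 1728 | 101 |
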